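# A FOURTH ORDER IMPLICIT SMOOTHING METHOD, AND AN ORDER BARRIER, FOR A CLASS OF STOCHASTIC PROGRAMS WITH COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic programs whose lower level is a strongly monotone complementarity problem. Xu showed that implicit smoothing with parameter $\mu$ changes the optimal value by $O(\mu)$. For smooth data, a compact feasible set, and a smooth density on a box, we construct smoothing functions for which the error is $O(\mu^4)$, provided that a transversality condition holds at the optimal solutions. The same bound holds for every derivative of the objective function near these solutions. For analytic data and a semialgebraic feasible set, the condition is generic. The order rises to five when the Cayley transform of the lower level Jacobian has norm less than $1/2$. Both orders and the threshold $1/2$ are optimal among componentwise smoothings that have curvature $O(1/\mu)$ and are uniquely solvable on the corresponding class of problems. With one random variable, and under the same assumptions, $K$ fixed scenarios give an error $O(K^{-4+\epsilon})$.

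**Key words.** stochastic programming, complementarity constraints, implicit smoothing, moment conditions, order barrier

**AMS subject classifications.** 90C15, 90C31, 90C33

## 1. Introduction

In a stochastic mathematical program with complementarity constraints, an upper level decision is taken before some random data are observed, and a lower level equilibrium forms afterwards. A standard instance is a market leader who fixes its output before demand is known and before the other firms react. We consider the model

$$
\begin{array}{ll}\min & E(x):=\int_{\mathcal T} f(x,y(x,t),t)\rho(t)\,dt\\ \text{s.t.} & x\in\mathcal X,\\ & y(x,t)\text{ solves } 0\le y\perp F(x,y,t)\ge0,\quad t\in\mathcal T,\end{array}\tag{1}
$$

where $x\in\mathbb R^m$, $y\in\mathbb R^n$, $\rho$ is a probability density on $\mathcal T\subset\mathbb R^l$, and $F$ is strongly monotone in $y$.

The equilibrium $y(x,t)$ has kinks where its active set changes. Xu [18] removed them by means of a smoothed nonlinear complementarity problem (NCP) function with parameter $\mu$. His Theorem 4.4 bounds the resulting error in the optimal value by $C\mu$ and gives no rate for gradients. His Proposition 4.5 bounds the further error from using $K$ scenarios by $C/K$ when $l=1$.

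Later work has treated quasi-Monte Carlo approximation [12], sample average approximation [13], and randomized smoothing in $x$ [6]. In barrier methods for strongly convex lower level programs, the barrier weight plays the role of $\mu^2$. Jiang et al. [11] record a bound on values that is again of order $\mu$, and they prove convergence of gradients under strict complementarity. The closest sharper result known to us comes from linear-quadratic optimal control. There Alvarez et al. [1] obtain errors of order $\mu^2|\log\mu|$, in our scaling, for the logarithmic penalty when strict complementarity fails only at finitely many regular junction times.

In this paper we determine the best order that componentwise smoothing can achieve for (1). Our setting is more regular than that of [18]: the data are $C^\infty$, $\mathcal X$ is compact, and $\mathcal T$ is a box. We use a transversality condition which allows strict complementarity to fail, in several components at once, provided that the random data move the equilibrium across the kinks. The results are as follows.

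* If the optimal solutions are transversal, a suitable smoothing gives errors $O(\mu^4)$ in the optimal value and in all derivatives of $E$ near the solutions. If the Cayley transform of $\nabla_yF$ has norm less than $1/2$, the order is five. Without transversality the bound $O(\mu)$ remains valid.
* For analytic data and semialgebraic $\mathcal X$, transversality at the optimum holds after almost every perturbation from a finite dimensional family.
* The orders four and five and the threshold $1/2$ are optimal for uniquely solvable componentwise smoothings of curvature $O(1/\mu)$. Those that keep $y$ and $F$ nonnegative, including both smoothings of [18], have order at most two. Without transversality, none exceeds order one in the worst case.

Several ingredients are borrowed. Modifying $|z|$ only near zero goes back to Zang [19], and Steffensen and Ulbrich [16] used it for complementarity constraints; see [3] for the general class of convolution smoothings. The coordinates $y\pm F$ are Minty's [14]. Vanishing moments are a standard way to regularize singular integrands before quadrature [17], and in that linear setting they give any order. Here the smoothing enters a nonlinear equation and a nonlinear objective function. We show that the relevant moments are the two-dimensional moments of the signed region between the complementarity set and its smoothing. They depend nonlinearly on the smoothing function, and this causes the order barrier.

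Section 2 introduces the smoothing functions and studies the smoothed equilibrium and objective function. Section 3 contains the error bounds and the genericity theorem. Section 4 proves the lower bounds, and section 5 treats discretization and extrapolation. Two longer proofs are given in the appendix.

## 2. Reformulation and basic properties

The following assumption is in force throughout. Vector norms are Euclidean and matrix norms are the induced ones.

**ASSUMPTION 2.1.** *The set $\mathcal X$ is nonempty and compact, and $\mathcal T$ is a compact box with nonempty interior. The functions $f$ and $F$ are $C^\infty$ on $\mathbb R^m\times\mathbb R^n\times\mathbb R^l$, and $\rho$ is the restriction to $\mathcal T$ of a $C^\infty$ function. There are a bounded open set $U\supset\mathcal X$ and $\lambda>0$ such that*

$$
(F(x,y',t)-F(x,y'',t))^T(y'-y'')\ge\lambda\|y'-y''\|^2\quad\forall y',y''\in\mathbb R^n_+,\ (x,t)\in\overline U\times\mathcal T .
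$$

It is standard that $y(x,t)$ then exists, is unique, and is Lipschitz on $\overline U\times\mathcal T$; cf. [18, Theorem 2.3]. The matrix $M(x,t):=\nabla_yF(x,y(x,t),t)$ satisfies $v^TMv\ge\lambda\|v\|^2$. Since $\|(I-M)v\|^2=\|(I+M)v\|^2-4v^TMv$, the *Cayley constant*

$$
q_F:=\max_{\overline U\times\mathcal T}\|(I-M)(I+M)^{-1}\|
$$

is less than one.

### 2.1. Reformulation by a smoothing profile

**DEFINITION 2.2.** A *profile* is a function $s\in C^\infty(\mathbb R)$ such that $e(z):=s(z)-|z|$ has compact support. Its *slope* is $\Lambda:=\max|s'|\ge1$. Define a compactly supported signed measure $\nu$ on $\mathbb R^2$ by

$$
\int h\,d\nu:=\int_{\mathbb R}\int_{|z|}^{s(z)}h(z,u)\,du\,dz .
$$

The profile has *order* $p\ge2$ if $\int h\,d\nu=0$ for every polynomial $h$ of degree at most $p-3$.

Put $\sigma_\mu(z)=\mu s(z/\mu)$ for $\mu>0$ and $\sigma_0(z)=|z|$. Then

$$
\psi(a,b,\mu):=\tfrac12\big(a+b-\sigma_\mu(a-b)\big)\tag{2}
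$$

is a smoothing of $\psi(a,b,0)=\min(a,b)$. We replace the complementarity constraint in (1) by

$$
\Psi(x,y,t,\mu):=\big(\psi(y_i,F_i(x,y,t),\mu)\big)_{i=1}^n=0.\tag{3}
$$

### 2.2. Properties of the smoothed equilibrium

The usual smoothings of $|z|$ have slope one, whereas our profiles of high order have $\Lambda>1$. Strong monotonicity leaves room for this.

**PROPOSITION 2.3.** *Suppose that $q_F\Lambda<1$. There are $r,\mu_0,C>0$ such that the following hold for $(x,t)\in\overline U\times\mathcal T$ and $\mu\in[0,\mu_0]$.*

(i) *System* (3) *has exactly one solution $\tilde y(x,t,\mu)$ at distance less than $r$ from $y(x,t)$, and $\|\tilde y(x,t,\mu)-y(x,t)\|\le C\mu$.*

(ii) *For $\mu>0$, we have $\|\nabla_y\Psi^{-1}\|\le C$ at this solution and $\tilde y$ is $C^\infty$. Its derivatives of order $j\ge1$ in $(x,t)$ are bounded by $C_j\mu^{1-j}$.*

*Proof.* Fix $q'\in(q_F,1/\Lambda)$ and write $P^\pm(y)=y\pm F(x,y,t)$. If $\|\bar M-M\|\le\epsilon<1$, then $\|v\|\le\|(I+M)v\|$ gives

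$$
\|(I-\bar M)v\|\le\frac{q_F+\epsilon}{1-\epsilon}\|(I+\bar M)v\| .
$$

Apply this to averages of $\nabla_yF$ along segments. By uniform continuity there is $r>0$, independent of $(x,t)$, such that

$$
\|P^-(y')-P^-(y'')\|\le q'\|P^+(y')-P^+(y'')\|\tag{4}
$$

on the open ball of radius $r$ about $y_0=y(x,t)$.

Part (i). By (4), $F$ is monotone on the ball, so $P^+$ is strongly monotone there with modulus one. Its inverse is therefore 1-Lipschitz. The inverse is defined at every $u$ within distance $r/2$ of $u_0=P^+(y_0)$. This follows from Brouwer's theorem, since $(P^+(y)-u)^T(y-y_0)\ge0$ when $\|y-y_0\|=r/2$.

System (3) says that $u=P^+(y)$ is a fixed point of $\sigma_\mu\circ P^-\circ(P^+)^{-1}$, where $\sigma_\mu$ acts componentwise. This map has Lipschitz constant $q'\Lambda<1$, which gives uniqueness. It moves $u_0$ by at most $\sqrt n\,\mu\max|e|$. For small $\mu$ it thus has a fixed point within $\sqrt n\,\mu\max|e|/(1-q'\Lambda)$ of $u_0$.

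Part (ii). We have $2\nabla_y\Psi=\nabla P^+-D\nabla P^-$ with $D$ diagonal and $\|D\|\le\Lambda$. Hence $\|2\nabla_y\Psi\,v\|\ge(1-q'\Lambda)\|v\|$, and the implicit function theorem applies. Now write $(x,y,t)$ as a given solution point plus $\mu\zeta$. The function $\mu^{-1}\Psi=\frac12(\mu^{-1}P^+-s(\mu^{-1}P^-))$ has $\zeta$-derivatives of each positive order bounded at $\zeta=0$, independently of $\mu$. The same is then true of the rescaled implicit function. Scaling back gives the stated bounds. ∎

If $F$ is affine in $y$, then (4) holds everywhere and $\tilde y$ is the only solution of (3) in $\mathbb R^n$. In general we always mean the solution of Proposition 2.3. The vectors $\tilde y$ and $F(x,\tilde y,t)$ may have negative components of size $O(\mu)$.

### 2.3. Properties of the smoothed objective function

Let

$$
\tilde E(x,\mu):=\int_{\mathcal T}f(x,\tilde y(x,t,\mu),t)\rho(t)\,dt,
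$$

so that $\tilde E(\cdot,0)=E$. At the point $(x,y(x,t),t)$ define

$$
\alpha=\{i:y_i>0\},\qquad\beta=\{i:y_i=F_i=0\},\qquad\gamma=\{i:F_i>0\}.
$$

A coordinate of $t\in\mathcal T$ is *free* if it lies strictly between its bounds.

**DEFINITION 2.4.** A point $x\in U$ is *transversal* if, for every $t\in\operatorname{supp}\rho$, the Jacobian of $F_{\alpha\cup\beta}$ with respect to $y_\alpha$ and the free coordinates of $t$ has full row rank at $(x,y(x,t),t)$.

The rank condition is automatic when $\beta=\emptyset$, because $M_{\alpha\alpha}$ is invertible. For $l=1$ it says that each degenerate scenario is interior, has a single degenerate index, and is crossed at nonzero speed.

**THEOREM 2.5.** *Let the profile have order $p$ and satisfy $q_F\Lambda<1$. Let $\mathcal K\subset U$ be a compact set of transversal points. There are an open set $V\supset\mathcal K$ and $\mu_1>0$ such that*

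(i) *$\tilde E$ is $C^\infty$ on $V\times[0,\mu_1]$, including at $\mu=0$, and each of its derivatives is bounded there;*

(ii) *$\partial_\mu^j\tilde E(x,0)=0$ for $x\in V$ and $1\le j\le p-1$.*

*Consequently, for every $k\ge0$ there is $C_k$ such that*

$$
\|\tilde E(\cdot,\mu)-E\|_{C^k(V)}\le C_k\mu^p,\qquad 0\le\mu\le\mu_1.\tag{5}
$$

The proof is in the appendix. Differentiation in $x$ costs no power of $\mu$ in (5), in contrast with Proposition 2.3(ii).

### 2.4. Two examples

If $\rho$ is supported in the interior of $\mathcal T$ and $\nabla_tF$ has rank $n$, then every $x$ is transversal. This covers additive noise, $F=G(x,y)+t$.

Next consider the Stackelberg–Nash–Cournot model of [18, section 2.4], in which $l=1$. The price is $\pi=a_0-a_1(x+\sum_jy_j)+a_2t$ with $a_1,a_2>0$, and $F_i=-\pi+a_1y_i+c_i'(y_i)$ with smooth convex costs $c_i$. Suppose that the numbers $c_i'(0)$ are distinct. Since $i\in\beta$ forces $\pi=c_i'(0)$, we have $|\beta|\le1$. Along the branch on which $F_\alpha=0$ and the other outputs vanish,

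$$
-\frac{dF_i}{dt}=\frac{d\pi}{dt}=a_2\Big(1+\sum_{j\in\alpha}\frac{a_1}{a_1+c_j''(y_j)}\Big)^{-1}>0,\qquad i\in\beta .
$$

Thus $x$ is transversal whenever no follower is degenerate at either endpoint of $\mathcal T$.

## 3. An implicit smoothing method of high order

We first construct the profiles.

**PROPOSITION 3.1.** *For every $\bar\Lambda>1$ there is a profile of order four with slope at most $\bar\Lambda$. For every $\bar\Lambda>2$ there is a profile of order five with slope at most $\bar\Lambda$.*

*Proof.* We use even profiles, for which $\nu$ annihilates $z$ and $zu$. All integrals in this proof are over $(0,\infty)$. The measure $\nu$ annihilates $1$, $u$, $z^2$, and $u^2-z^2$ if and only if, respectively,

$$
\int e=0,\qquad\int(2ze+e^2)=0,\qquad\int z^2e=0,\qquad Q(e):=\int(3ze^2+e^3)=0.\tag{6}
$$

Order four requires the first two conditions, and order five requires all four.

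Let $s_0$ be the convolution of $|z|$ with an even nonnegative mollifier supported in $[-1,1]$. It has slope one. Also $e_0\ge0$ and $e_0\not\equiv0$, so $Q(e_0)>0$.

If $\bar\Lambda>2$, choose $b\in(0,1)$ with $1+1/b\le\bar\Lambda$. The function $|z|-(1-|z|/b)_+$ is $\bar\Lambda$-Lipschitz, and its value of $Q$ is

$$
\int_0^b\big[3z(1-z/b)^2-(1-z/b)^3\big]dz=\frac{b(b-1)}4<0 .
$$

A sufficiently narrow even mollification gives a profile $s_1$ with slope at most $\bar\Lambda$, with $\operatorname{supp}e_1\subset[-1,1]$, and with $Q(e_1)<0$. Put $e_\theta=(1-\theta)e_0+\theta e_1$ for $\theta\in[0,1]$. If $\bar\Lambda\le2$, we use only $\theta=0$.

We now correct the first three moments far from the origin. Choose $\varphi_0,\varphi_1,\varphi_2\in C_c^\infty((1,2))$ with $\int z^j\varphi_k=\delta_{jk}$ for $0\le j,k\le2$. The dilates $\varphi_{k,R}(z)=R^{-k-1}\varphi_k(z/R)$ satisfy the same identities. Moreover,

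$$
\int\varphi_{k,R}^2=O(R^{-2k-1}),\qquad\int z\varphi_{k,R}^2=O(R^{-2k}),\qquad\int|\varphi_{k,R}|^3=O(R^{-3k-2}).\tag{7}
$$

For a large integer $N$ and $z\ge0$, set

$$
e_{\theta,N}=e_\theta+\frac{c_0}N\sum_{j=1}^N\varphi_{0,2^{N+j}}+c_1\varphi_{1,2^{2N+1}}+c_2\varphi_{2,2^{2N+2}},
$$

and extend it evenly. The summands have disjoint supports. The choices $c_0=-\int e_\theta$ and $c_2=-\int z^2e_\theta$ give the first and third conditions in (6).

The second condition reads $\epsilon_Nc_1^2+2c_1+g_N(\theta)=0$. By (7), $\epsilon_N\to0$, and $g_N$ is continuous in $\theta$ and bounded uniformly in $N$. For large $N$ we take the root

$$
c_1=-g_N/\big(1+\sqrt{1-\epsilon_Ng_N}\big),
$$

which is bounded and continuous in $\theta$.

The derivatives of the corrections tend uniformly to zero, so $|z|+e_{\theta,N}$ has slope at most $\bar\Lambda$ for large $N$. Taking $\theta=0$ proves the first assertion.

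By (7), each of the $N$ terms containing $c_0$ contributes $O(N^{-2})$ to $Q$, and the last two terms contribute $O(2^{-N})$. Hence $Q(e_{\theta,N})=Q(e_\theta)+O(1/N)$. For $\bar\Lambda>2$ and large $N$, this continuous function of $\theta$ changes sign on $[0,1]$. A zero gives a profile of order five. ∎

We can now state the main result. Write $E^*$ and $\mathcal X^*$ for the optimal value and the solution set of (1).

**THEOREM 3.2.** *Let $q\in(0,1)$. Put $p=5$ if $q<1/2$ and $p=4$ otherwise. There is a profile, depending only on $q$, with the following properties for every program* (1) *that satisfies Assumption* 2.1 *and has $q_F\le q$. Let $x_\mu$ be any global minimizer of $\tilde E(\cdot,\mu)$ over $\mathcal X$, with $\mu>0$ sufficiently small. The constants below depend on the program and the profile, but not on $\mu$.*

(i) *We have $\max_{\mathcal X}|\tilde E(\cdot,\mu)-E|\le C\mu$, and $\operatorname{dist}(x_\mu,\mathcal X^*)\to0$ as $\mu\downarrow0$.*

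(ii) *If every point of $\mathcal X^*$ is transversal, then* (5) *holds on a neighborhood $V$ of $\mathcal X^*$, and*

$$
|\tilde E(x_\mu,\mu)-E^*|+\big(E(x_\mu)-E^*\big)+\|\nabla_x\tilde E(x_\mu,\mu)-\nabla E(x_\mu)\|\le C\mu^p .
$$

(iii) *If in addition $E(x)\ge E^*+c\operatorname{dist}(x,\mathcal X^*)^2$ for some $c>0$ and all $x\in\mathcal X$ near $\mathcal X^*$, then*

$$
\operatorname{dist}(x_\mu,\mathcal X^*)\le C\mu^p,\qquad E(x_\mu)-E^*\le C\mu^{2p}.
$$

*Proof.* Proposition 3.1 gives a profile of order $p$ with $q\Lambda<1$. Put $R=\tilde E(\cdot,\mu)-E$.

Part (i). The bound follows from Proposition 2.3(i). It implies $E(x_\mu)\to E^*$, and compactness gives the second assertion.

Parts (ii) and (iii). Apply Theorem 2.5 with $\mathcal K=\mathcal X^*$. Let $x^*$ be a point of $\mathcal X^*$ nearest to $x_\mu$. For small $\mu$ the segment between them lies in $V$. Optimality of the two points and (5) give

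$$
R(x_\mu)\le\tilde E(x_\mu,\mu)-E^*\le R(x^*)
$$

and

$$
0\le E(x_\mu)-E^*\le R(x^*)-R(x_\mu)\le C\mu^p\|x_\mu-x^*\| .\tag{8}
$$

Together with (5), these inequalities prove (ii). Combining (8) with the growth condition, as in [2, Proposition 4.32], proves (iii). ∎

*Remark 1.* Multiplying $F$ by a positive constant does not change (1). Suppose that the matrices $M(x,t)$ are symmetric with eigenvalues in $[\lambda,L]$. Then $F/\sqrt{\lambda L}$ has Cayley constant at most $(\sqrt L-\sqrt\lambda)/(\sqrt L+\sqrt\lambda)$. Order five is therefore available whenever $L/\lambda<9$.

*Remark 2.* The bounds are asymptotic. We have not tried to minimize the support of $e$, which affects the constants and the admissible range of $\mu$.

The hypotheses of (ii) and (iii) are generic for analytic data. For $a\in\mathbb R^m$ and $v=(v_0,\dots,v_{m+l})$ with $v_j\in\mathbb R^n$, put

$$
f^a=f+a^Tx,\qquad F^v=F+\sum_{j=0}^{m+l}v_jt_1^{\,j},
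$$

where $t_1$ is the first coordinate of $t$. These perturbations preserve Assumption 2.1.

**THEOREM 3.3.** *Suppose also that $f$, $F$, and $\rho$ are real analytic and that $\mathcal X$ is semialgebraic. For Lebesgue almost every $(a,v)$, the program with data $(f^a,F^v)$ has a unique global minimizer, this minimizer is transversal, and the quadratic growth condition holds. Hence all conclusions of Theorem* 3.2 *hold for this program, for any $q\in(0,1)$ with $q\ge q_{F^v}$.*

The proof, given in the appendix, uses the perturbation techniques of [15, 8]. As in the prevalence results of [10], Sard's theorem yields the rank condition at almost every $x$. The further work is to show that the minimizer avoids the exceptional set.

## 4. Optimality of the order

We now allow an arbitrary $C^2$ function $\psi(a,b)$ in place of $\min(a,b)$. No scaling structure is assumed.

Fix $q\in(0,1)$. The scalar problems $F=My-t$ with $M>0$ and $|1-M|/(1+M)\le q$ have Cayley constant at most $q$. Call $\psi$ *$q$-admissible* if, for each such $M$ and each $t\in\mathbb R$, the function $y\mapsto\psi(y,My-t)$ has exactly one zero and has nonzero derivative there. By the contraction argument of Proposition 2.3, the function (2) is $q$-admissible when $\mu>0$ and $q\Lambda<1$.

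Let $\psi$ be $q$-admissible, and put $z=a-b$ and $u=a+b$. The case $M=1$ shows that the zero set of $\psi$ is a $C^2$ graph $u=\sigma(z)$. The lines $b=Ma-t$ are exactly the lines $z=\kappa u+\text{const}$ with $|\kappa|\le q$. None of them meets the graph twice, so

$$
|\sigma'|\le1/q.\tag{9}
$$

An order has meaning only once $\mu$ is tied to the amount of smoothing. We therefore require

$$
|\sigma''(z)|\le1/\mu,\qquad\big|\sigma(z)-|z|\big|\le1/6\qquad\text{for }|z|\le1.\tag{10}
$$

For small $\mu$ this holds for (2), after multiplying $\mu$ by a fixed constant. It also holds for the smoothed min and Fischer–Burmeister functions of [18], for which $\sigma(z)=\sqrt{z^2+\mu^2}$ and $\sigma(z)=\sqrt{z^2+2\mu^2}$, respectively.

Our test programs have $n=l=1$, $\mathcal X=\{0\}$, $F=y-t$, and $\rho=1/2$ on $[-1,1]$. They are transversal and have $q_F=0$. With $u=2y-t$, their objective functions are

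$$
f_2=u,\qquad f_4=u^3-3t^2u,\qquad f_5=(u^2-t^2)^2 .
$$

Let $\Delta_j$ be the smoothed optimal value minus the exact one for $f_j$.

**THEOREM 4.1.** *There is an absolute constant $c>0$ such that the following hold whenever $0<\mu\le1$ and $\psi$ is $q$-admissible and satisfies* (10).

(i) *$\Delta_5\ge cq\mu^5$.*

(ii) *If $q\ge1/2$, then $\Delta_4\ge c\mu^4$.*

(iii) *If the zero set of $\psi$ lies in $\mathbb R^2_+$, then $\Delta_2\ge c\mu^2$.*

(iv) *Consider the nontransversal programs with $\mathcal X=[-1,1]$, $F=y-x$, and $f=2y-x-\theta x$, where $\theta\in\{0,\pm\frac12\}$. For at least one of them, the error in the optimal value is at least $\mu/16$ in absolute value.*

*Proof.* In the test programs the exact solution is $u=|t|$ and the smoothed solution is $u=\sigma(t)$. Put $e(z)=\sigma(z)-|z|$. Reflection in $z$ leaves each $\Delta_j$ unchanged, so in (i)–(iii) we may assume $\sigma'(0)\le0$.

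By (10), $e'\le-1/2$ on $I_\mu=[\mu/4,\mu/2]$. Thus $|e|\ge\mu/32$ on a subset of $I_\mu$ of measure at least $\mu/8$, and

$$
\int_{I_\mu}|e|\ge2^{-8}\mu^2,\qquad\int_{I_\mu}e^2\ge2^{-13}\mu^3.\tag{11}
$$

Part (i). We have

$$
2\Delta_5=\int_{-1}^1(\sigma^2-z^2)^2=\int_{-1}^1e^2(\sigma+|z|)^2 .
$$

If $\sigma\ge0$ on $I_\mu$, the claim follows from (11). Otherwise, since $\sigma(1)>0$, the function $\sigma$ has a zero $z_1\in[\mu/4,1]$. On $[(1-q/4)z_1,z_1]$, inequality (9) gives $|\sigma|\le z_1/4$, and so $z^2-\sigma^2\ge z_1^2/2$. Hence $2\Delta_5\ge qz_1^5/16$.

Part (ii). Expansion gives $2\Delta_4=\int_{-1}^1(3|z|e^2+e^3)$. By (9), $1-e'=2-\sigma'\ge0$ on $(0,1]$. Let $b$ minimize $|e|$ over $[1/2,1]$, and put $h=|e(b)|$. Integration by parts yields

$$
\int_0^b(3ze^2+e^3)=3\int_0^bze^2(1-e')+be(b)^3 .
$$

Since $|e|\le1/6$,

$$
3\int_{1/2}^bze^2(1-e')\ge\tfrac32h^2\big(b-\tfrac56\big),\qquad\int_b^1e^2(3z+e)\ge\tfrac43h^2(1-b),\qquad be(b)^3\ge-\tfrac16h^2 .
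$$

The three right-hand sides add up to $h^2(2b-1)/12\ge0$. Therefore

$$
\int_0^1(3ze^2+e^3)\ge3\int_0^{1/2}ze^2(1-e')\ge0.\tag{12}
$$

The derivation of (12) did not use the sign of $\sigma'(0)$. Applied to the reflected function, it shows that $[-1,0]$ contributes a nonnegative amount to $\Delta_4$. Restricting the middle integral in (12) to $I_\mu$ and using (11) proves the claim.

Part (iii). Here $e\ge0$ and $2\Delta_2=\int_{-1}^1e$, so (11) applies.

Part (iv). The exact optimal values are zero, and the smoothed ones are $w_\theta=\min_{|x|\le1}(\sigma(x)-\theta x)$. Let $x_0$ attain $w_0$. By (10), $|x_0|\le1/3$. Hence $\sigma'(x_0)=0$ and $\sigma(x_0\pm\mu/2)\le w_0+\mu/8$. Evaluating at these two points gives $w_{1/2}+w_{-1/2}\le2w_0-\mu/4$. It follows that $\max_\theta|w_\theta|\ge\mu/16$. ∎

Theorems 3.2 and 4.1 together determine the best order of a $q$-admissible smoothing, normalized by (10), on transversal programs with $q_F\le q$. It is exactly five for $q<1/2$ and exactly four for $1/2\le q<1$.

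For the smoothed min function of [18],

$$
\Delta_2=\int_0^1\big(\sqrt{z^2+\mu^2}-z\big)dz\ge\int_0^1\frac{\mu^2}{2z+\mu}\,dz=\frac{\mu^2}2\log\Big(1+\frac2\mu\Big),
$$

and the Fischer–Burmeister error is larger. The rates of Theorem 3.2 therefore cannot be reached by a finer analysis of those functions.

## 5. Discretization and extrapolation

Let $t^1,\dots,t^K$ and $\omega_1,\dots,\omega_K>0$ be the nodes and weights of the tensor Gauss–Legendre rule on $\mathcal T$ with $N$ nodes in each coordinate, so that $K=N^l$. The discretized smoothed program minimizes

$$
\tilde E_K(x,\mu):=\sum_{j=1}^K\omega_j\rho(t^j)f(x,\tilde y(x,t^j,\mu),t^j)
$$

over $\mathcal X$. As in [18, program (41)], there is one smooth lower level system for each scenario, and the scenarios do not depend on $x$.

**PROPOSITION 5.1.** *Fix $\theta\in(0,1)$ and take $\mu=K^{-(1-\theta)/l}$. For large $K$, parts* (ii) *and* (iii) *of Theorem* 3.2 *hold, under the same hypotheses, with $\tilde E_K$ in place of $\tilde E$. In particular, the error in the optimal value is $O(K^{-p(1-\theta)/l})$.*

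*Proof.* The rule has positive weights and integrates polynomials of degree $2N-1$ exactly. By Jackson's theorem, its error on $g\in C^j(\mathcal T)$ is at most $C_jN^{-j}\|g\|_{C^j}$. Proposition 2.3(ii) and the chain rule then give, for all $k\ge0$ and $j\ge1$,

$$
\|\tilde E_K(\cdot,\mu)-\tilde E(\cdot,\mu)\|_{C^k(U)}\le C_{j,k}N^{-j}\mu^{1-j-k}\le C_{j,k}N^{k-\theta j}.
$$

For large $j$ this is $O(\mu^p)$. Thus $\tilde E_K$ converges to $E$ uniformly on $\mathcal X$ and satisfies (5). The proof of Theorem 3.2(ii) and (iii) uses only these two facts. ∎

For $l=1$ the error is $O(K^{-4+\epsilon})$ for every $\epsilon>0$, compared with $O(K^{-1})$ in [18].

Fixed scenarios cannot approximate $E$ this accurately without smoothing. Take $F=y+x-t$, $f=y$, $\rho=1$ on $[0,1]$, and $\mathcal X=[\frac14,\frac34]$. Then $E(x)=(1-x)^2/2$, whereas any weighted sum over $K$ fixed scenarios is piecewise affine with at most $K$ breakpoints. Its uniform error is therefore at least a constant times $K^{-2}$. Methods that locate the kinks for each $x$, such as preintegration [9], are not subject to this bound.

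Theorem 4.1 concerns a single smoothed system with the original objective function. A signed combination of several smoothed systems can reach any order, because Theorem 2.5 justifies Richardson extrapolation.

**PROPOSITION 5.2.** *Let the profile satisfy $q_F\Lambda<1$, let $k\ge1$, and put*

$$
\hat E(x,\mu)=\sum_{j=1}^k(-1)^{j-1}\binom kj\tilde E(x,j\mu).
$$

*Parts* (ii) *and* (iii) *of Theorem* 3.2 *hold, under the same transversality and growth hypotheses, with $\hat E$ in place of $\tilde E$ and $k$ in place of $p$.*

*Proof.* The weights sum to one, so $\hat E-E=O(\mu)$ uniformly on $\mathcal X$. Up to sign, $\hat E-E$ is the $k$th forward difference of $\tilde E(x,\cdot)$ at zero with step $\mu$. By Theorem 2.5(i) it is $O(\mu^k)$ in every $C^i(V)$ norm. The proof of Theorem 3.2 now applies. ∎

## Appendix

*Proof of Theorem 2.5.* Estimate (5) follows from (i), (ii), and Taylor's formula. Fix $\bar x\in\mathcal K$ and $\bar t\in\operatorname{supp}\rho$. We shall find neighborhoods $V$ of $\bar x$ and $W$ of $\bar t$, and $\mu_1>0$, such that for every $\chi\in C_c^\infty(W)$ the function

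$$
E_\chi(x,\mu):=\int_{\mathcal T}\chi(t)f(x,\tilde y(x,t,\mu),t)\rho(t)\,dt
$$

is smooth on $V\times[0,\mu_1]$ and satisfies (ii). A finite partition of unity on $\operatorname{supp}\rho$ and a finite cover of $\mathcal K$ then give the theorem. Boundedness of the derivatives follows after shrinking $V$.

Let $\bar y=y(\bar x,\bar t)$, and let $M,\alpha,\beta,\gamma$ refer to this point. We have $\tilde y\to\bar y$ as $(x,t,\mu)\to(\bar x,\bar t,0)$, and $\sigma_\mu(z)=|z|$ outside an interval of length $O(\mu)$ about zero. Near this point, therefore, the equations of (3) with indices in $\alpha\cup\gamma$ reduce to $F_\alpha=0$ and $y_\gamma=0$. If $\beta=\emptyset$, then $\tilde y$ is locally smooth and independent of $\mu$, and we are done. Assume $d:=|\beta|\ge1$.

*Step 1: local coordinates.* By transversality and the invertibility of $M_{\alpha\alpha}$, there is a set $J$ of $d$ free coordinates such that the Jacobian of $F_{\alpha\cup\beta}$ in $(y_\alpha,t_J)$ is invertible. Write $t=(t_J,t')$, and let $\mathcal T'$ be the box in which $t'$ ranges. For $z,u\in\mathbb R^\beta$ consider the system

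$$
F_\alpha=0,\qquad y_\gamma=0,\qquad y_\beta-F_\beta=z,\qquad y_\beta+F_\beta=u.\tag{13}
$$

By the implicit function theorem it has a smooth solution

$$
y=Y(x,t',z,u),\qquad t_J=\tau(x,t',z,u),
$$

unique in a neighborhood of $(\bar y,\bar t_J)$, for $(x,t')$ near $(\bar x,\bar t')$ and $(z,u)$ in an open neighborhood $Z$ of zero.

We claim that, at the base point, $\nabla_z\tau+\nabla_u\tau\,D$ is invertible for every diagonal $D$ with $\|D\|\le\Lambda$. Let $h$ be in its kernel and put $v=(\nabla_zY+\nabla_uY\,D)h$. Differentiating (13) gives

$$
(Mv)_\alpha=0,\qquad v_\gamma=0,\qquad(v-Mv)_\beta=h,\qquad(v+Mv)_\beta=Dh .
$$

Thus $(I+M)v=\operatorname{diag}(I_\alpha,D,-I_\gamma)(I-M)v$, and so $\|(I+M)v\|\le q_F\Lambda\|(I+M)v\|$. Hence $v=0$ and $h=0$, which proves the claim.

These matrices $D$ form a compact connected set. We can therefore shrink the neighborhoods so that the following hold whenever $t'\in\mathcal T'$:

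(a) $\det(\nabla_z\tau+\nabla_u\tau\,D)$ has a fixed nonzero sign for all such $D$;

(b) $(\tau,t')\in\mathcal T$ and $\|Y-y(x,(\tau,t'))\|<r$;

(c) for some $\delta>0$, we have $Y_i-F_i\ge\delta$ for $i\in\alpha$ and $Y_i-F_i\le-\delta$ for $i\in\gamma$.

*Step 2: change of variables.* Take $\eta\in C_c^\infty(Z)$ equal to one near zero. Choose $V$, $W$, and $\mu_1$ so small that two further properties hold for $x\in V$, $t\in W\cap\mathcal T$, and $\mu\le\mu_1$. First, $\sigma_\mu(z)=|z|$ for $|z|\ge\delta$. Second, $(\tilde y,t_J)$ is the above local solution of (13) for a pair $(z,u)$ at which $\eta=1$.

Fix $x$, $t'$, and $\mu\in[0,\mu_1]$. On the open set of those $z$ with $(z,\sigma_\mu(z))\in Z$, define the locally Lipschitz map

$$
\Theta(z)=\tau(x,t',z,\sigma_\mu(z)).
$$

By (13) and (c), $Y(x,t',z,\sigma_\mu(z))$ solves (3) at the scenario $(\Theta(z),t')$. By (b), it equals $\tilde y$ there. Hence $z=(\tilde y-F)_\beta$ is determined by $\Theta(z)$, so $\Theta$ is injective. By the second property above, every $t_J$ with $(t_J,t')\in W\cap\mathcal T$ is the image of a point $z$ with $\eta(z,\sigma_\mu(z))=1$.

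The change of variables formula for injective locally Lipschitz maps, together with (a), now gives

$$
E_\chi(x,\mu)=\pm\int\!\!\int\Big[\eta\,\chi\,\rho\,f\,\det\big(\nabla_z\tau+\nabla_u\tau\operatorname{diag}(\sigma_\mu'(z_i))\big)\Big]_{u=\sigma_\mu(z)}dz\,dt' .
$$

Here $\chi,\rho,f$ are evaluated at $y=Y$ and $t=(\tau,t')$, the sign is fixed, and $t'$ ranges over a fixed neighborhood of $\bar t'$ in $\mathcal T'$. The determinant is affine in each $\sigma_\mu'(z_i)$. Expanding it and integrating in $t'$, we obtain

$$
E_\chi(x,\mu)=\sum_{S\subset\beta}\int_{\mathbb R^\beta}H_S(x,z,\sigma_\mu(z))\prod_{i\in S}\sigma_\mu'(z_i)\,dz.\tag{14}
$$

The functions $H_S(x,z,u)$ are smooth, do not depend on $\mu$, and vanish for $(z,u)\notin\operatorname{supp}\eta$.

*Step 3: Green's formula.* For $g\in C_c^\infty(\mathbb R^2)$ define

$$
L^0_\mu g=\int g(z,\sigma_\mu(z))\,dz,\qquad L^1_\mu g=\int g(z,\sigma_\mu(z))\sigma_\mu'(z)\,dz .
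$$

Then

$$
L_\mu^0g=L_0^0g+\mu^2\!\int(\partial_ug)(\mu\zeta)\,\nu(d\zeta),\qquad L_\mu^1g=L_0^1g-\mu^2\!\int(\partial_zg)(\mu\zeta)\,\nu(d\zeta).\tag{15}
$$

The first identity follows by integrating $\partial_ug$ from $|z|$ to $\sigma_\mu(z)$ and rescaling. For the second, integrate over $\mathbb R$ the derivative of the compactly supported Lipschitz function $z\mapsto\int_{|z|}^{\sigma_\mu(z)}g(z,u)\,du$, and rescale.

Each term of (14) is a tensor product of the distributions $L_\mu^0$ and $L_\mu^1$, one for each pair $(z_i,u_i)$, applied to $H_S$. Insert (15) in every factor. It follows that $E_\chi(x,\mu)-E_\chi(x,0)$ is a finite sum of terms

$$
\mu^{2k}\int G(x,\mu\zeta_1,\dots,\mu\zeta_k)\,\nu(d\zeta_1)\cdots\nu(d\zeta_k),\qquad1\le k\le d,
$$

where each $G$ is smooth and independent of $\mu$. Since $\nu$ has compact support, every such term is $C^\infty$ on $V\times\mathbb R$.

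Its $j$th derivative in $\mu$ at zero vanishes if $j<2k$. Otherwise this derivative is the integral against $\nu^{\otimes k}$ of a polynomial of degree $j-2k$. For $j\le p-1$ the degree is at most $p-3$, so integration in $\zeta_1$ already gives zero. ∎

*Proof of Theorem 3.3.* We call a set or function *definable* if it is definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$. We use two groups of known facts.

* The integral over $\mathcal T$ of a bounded globally subanalytic function with parameters is a finite sum of products of globally subanalytic functions of the parameters and logarithms of positive ones [5, 4]. In particular, it is definable.
* Definable sets are closed under first order constructions and are finite unions of $C^1$ manifolds. Projections do not increase their dimension. A definable family of $k'$-dimensional sets over a $k$-dimensional base has dimension $k+k'$. See [7].

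Shrink $U$ to a finite union of open balls. It suffices to consider $v$ in a bounded open cube. The equilibrium $y(x,t,v)$ is then bounded and globally subanalytic, so the objective function $E(x,v)$ for the data $(f,F^v)$ is definable. The set $\mathcal B$ of pairs $(x,v)$ such that $x$ is not transversal for $F^v$ is definable too. So is the set of $(a,v)$ for which the conclusion fails, and this set is therefore measurable. By Fubini's theorem, it is enough to show that for almost every $v$ the conclusion holds for almost every $a$.

Partition $\mathcal X$ into finitely many semialgebraic $C^1$ manifolds $\mathcal X_k$.

*Step 1: the nontransversal points have lower dimension.* Fix $x$ and $v_1,\dots,v_{m+l}$. For disjoint index sets $\alpha,\beta$ and a relatively open face of $\mathcal T$, apply Sard's theorem to

$$
(y_\alpha,t)\mapsto(F^v-v_0)_{\alpha\cup\beta}(x,(y_\alpha,0),t),
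$$

with $t$ in that face. For almost every $v_0$, the vector $-(v_0)_{\alpha\cup\beta}$ is a regular value for each of these finitely many maps, and then $x$ is transversal.

By Fubini's theorem, for almost every $v$ the slice $\mathcal B_v$ meets each $\mathcal X_k$ in a null subset of that manifold. Being definable, $\mathcal B_v\cap\mathcal X_k$ is empty or has dimension less than $\dim\mathcal X_k$.

*Step 2: $E(\cdot,v)$ is differentiable on all of $U$ for almost every $v$.* Fix $\alpha$ and $i\notin\alpha$. Write $\hat v$ for the coefficients of the perturbation in all components other than the $i$th. Let $O$ be the set of $(x,t,\hat v)$, with $x\in U$ and $t\in\operatorname{int}\mathcal T$, for which $F^v_\alpha(x,(y_\alpha,0),t)=0$ has a solution $y_\alpha>0$. By strong monotonicity and the implicit function theorem, $O$ is open and this solution is unique and analytic. Along it,

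$$
F_i^v=g(x,t,\hat v)+\sum_{j=0}^{m+l}v_{j,i}t_1^{\,j}\tag{16}
$$

with $g$ analytic.

Suppose that, for some $x$, the scenarios with positive index set $\alpha$ and with $i\in\beta$ have positive measure. The analytic function (16) of $t$ then vanishes on a nonempty open set. At a point of this set its $t_1$-derivatives of orders $0,\dots,m+l$ vanish. These equations form an invertible triangular system for the $m+l+1$ numbers $v_{j,i}$, and they express those numbers as a smooth function of $(x,t,\hat v)\in O$. Thus $v$ lies in a smooth image of $O$. The dimension of $O$ is one less than that of the space of $v$, so this image is null.

There are finitely many pairs $(\alpha,i)$. Hence, for almost every $v$ and for every $x\in U$, strict complementarity holds at almost every $t$. At such $t$ the function $y(\cdot,t,v)$ is differentiable at $x$. Its uniform Lipschitz continuity and dominated convergence show that $E(\cdot,v)$ is differentiable at $x$.

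*Step 3: the minimizers are transversal.* Fix $v$ as in Steps 1 and 2. If $x\in\mathcal X_k$ minimizes $E(x,v)+a^Tx$ over $\mathcal X$, then $a+\nabla_xE(x,v)$ lies in the normal space of $\mathcal X_k$ at $x$. The pairs $(x,a)$ that satisfy this relation with $x\in\mathcal B_v\cap\mathcal X_k$ form a definable set of dimension at most

$$
(\dim\mathcal X_k-1)+(m-\dim\mathcal X_k)=m-1 .
$$

Its projection to the space of $a$ is null. So for almost every $a$ all minimizers are transversal.

*Step 4: uniqueness and growth.* The function $\phi(a)=\min_{x\in\mathcal X}(E(x,v)+a^Tx)$ is finite and concave. By Alexandrov's theorem, at almost every $a$ it is differentiable and satisfies

$$
\phi(a+h)\ge\phi(a)+h^Tx^*-C\|h\|^2
$$

for some $C$ and all small $h$, where $x^*=\nabla\phi(a)$. Every minimizer is a supergradient of $\phi$ at $a$ and hence equals $x^*$. For $x\in\mathcal X$ take $h=-\epsilon(x-x^*)$, where $\epsilon>0$ is small and independent of $x$. Then

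$$
E(x,v)+a^Tx\ge\phi(a+h)-h^Tx\ge\phi(a)+\epsilon(1-C\epsilon)\|x-x^*\|^2,
$$

which is the quadratic growth condition. ∎
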